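# The Exact Speed Limit of Linear Time-Invariant Observers in the Presence of Sporadic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the state of a linear plant can be estimated by a linear time-invariant observer with jumps, of arbitrary order, when the time between measurements varies freely in a nondegenerate interval. The achievable decay rates are characterized by a convex analogue of the Hautus test. Every rate below the resulting limit is achieved by a copy of the plant with a higher-order intersample injection. The limit is finite unless the whole state is measured. For observable single-output plants whose relevant modes oscillate slowly compared with the sampling, two-sided spectral bounds are derived. Suppose in addition that these modes are real and that none outweighs the others combined. Then the threshold for a rate $\lambda$ is $Th=(1+o(1))\log(1/\beta)$ as the relative jitter $\beta$ tends to zero, uniformly in the plant dimension. Here $T$ is the nominal period, and $h$ is the sum of the eigenvalues that are unstable after a shift by $\lambda$, the largest excluded. By duality, the same test gives the best rate of any causal sample-and-hold state feedback, linear or not. Three examples illustrate the results.

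## I. Introduction

### A. Background

Measurements sent over a network arrive at irregular times, and often only bounds $T_1$ and $T_2$ on their spacing are known [6]. Several observers with constant gains have been developed for this setting. They reset the estimate at each measurement [2], hold the last output error [3], or predict the output between measurements [4].

Ferrante, Gouaisbaut, Sanfelice and Tarbouriech [1] unified the last two schemes by generating the intersample injection with a linear system that is itself designed. Their linear matrix inequalities guarantee a decay rate and an $\mathcal L_2$ gain, and give suboptimal tradeoffs between these quantities and $T_2$. Resets and intersample injection were later combined in [5].

These design conditions are sufficient. When they fail, the cause may be the Lyapunov function, the order of the observer, or an obstruction common to all such observers. Converse Lyapunov theorems, such as those in [7], address the first possibility for a given observer. They do not say what the best observer can do.

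Observability does not settle the matter either. For an observable single-output plant of order $n$ with real eigenvalues, any $n$ samples determine the state. Gains that depend on the sampling history can therefore give finite-time convergence for every $T_2$; see [8] for observers with time-varying gains. Under periodic sampling, a constant gain does the same. One might expect sufficiently rich time-invariant injection dynamics to give any decay rate under sporadic sampling too. We show that they cannot, and we identify the limit.

The closest earlier work is of two kinds. Blanchini, Miani and Mesquine [9] characterized the existence of linear switching compensators, for plants with finitely many modes, by polyhedral matrix equations. Condition (iii) of our Theorem 1 is the counterpart of their observer equation. We also use a set iteration in the style of [10] and the duality viewpoint of [11].

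Second, for random packet losses and mean-square error, constant-gain filters are known to be limited by the product of the unstable eigenvalues, while the Kalman filter can do better [12], [13]. Our spectral bounds are a worst-case analogue for sampling jitter. They also resemble data-rate theorems [14] and the control capacity of a multiplicative actuation channel [15].

### B. Contribution

Let $\lambda^\star$ be the supremum of the decay rates achievable by linear time-invariant observers with jumps, of all orders. We prove the following.

1. For any linear plant, $\lambda<\lambda^\star$ holds exactly when the kernel of the output matrix contains no set of a certain kind, which we call a blind set. Every such rate is achieved by the architecture of [1], provided the injection state may have higher dimension and retain memory at jumps (Theorem 1).
2. The limit $\lambda^\star$ is finite whenever the output matrix has a nontrivial kernel. It also binds smooth nonlinear time-invariant observers at an equilibrium and, in dual form, all causal sample-and-hold state feedbacks (Corollaries 1, 3 and 4).
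3. For observable single-output plants, under bounds on the frequencies of the relevant modes, $\lambda^\star$ obeys two-sided spectral estimates (Theorem 2). If these modes are real and none outweighs the others combined, the estimates are sharp up to universal constants for every jitter, and asymptotically exact for small jitter (Corollary 5).

We do not bound the order of the injection dynamics. For nonnegative rates the observer has a finite $\mathcal L_2$ gain, which we do not optimize.

Section II states the problem. Section III gives the exact condition and its first consequences, and Section IV the spectral bounds. Section V contains examples. Two analytic lemmas are proved in the Appendix.

**Notation.** The Euclidean norm and its induced matrix norm are written $|\cdot|$. The sum of the absolute entries of a vector is $|\cdot|_1$, and the largest absolute row sum of a matrix is $\|\cdot\|_\infty$. The convex hull is $\operatorname{Co}$. We set $A_\lambda=A+\lambda I$. Trajectories are left continuous, and $x(t^+)$ is the right limit. Logarithms are natural, and eigenvalues are counted with algebraic multiplicity.

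## II. Problem Statement and Outline of the Solution

### A. System Description

Consider the plant

$$\dot z=Az+w,\qquad y=Cz+\eta, \tag{1}$$

with state $z\in\mathbb R^n$, output $y\in\mathbb R^p$, disturbance $w$ and measurement noise $\eta$. The output is measured at times $t_k$ satisfying

$$0\le t_1\le T_2,\qquad T_1\le t_{k+1}-t_k\le T_2\quad(k\ge1). \tag{2}$$

Such sequences are called *admissible*. Throughout, $0<T_1<T_2$ and $\ker C\neq\{0\}$. The nominal period and the relative jitter are

$$T=\frac{T_1+T_2}{2},\qquad \beta=\frac{T_2-T_1}{T_2+T_1}.$$

An *LTI observer* is a system

$$\dot\xi=F\xi\quad(t\ne t_k),\qquad \xi(t_k^+)=J\xi(t_k)+Gy(t_k),\qquad \hat z=E\xi, \tag{3}$$

with constant real matrices and any finite dimension. For linear plants, this class contains the observers of [1]–[5].

**Definition 1.** Observer (3) *has speed* $\lambda\in\mathbb R$ if there is $\kappa$ such that, for $w=0$, $\eta=0$ and $\xi(0)=0$,

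$$|z(t)-\hat z(t)|\le\kappa e^{-\lambda t}|z(0)| \tag{4}$$

for all $t\ge0$, all $z(0)$ and all admissible sequences. The supremum of the speeds of all LTI observers is denoted $\lambda^\star$.

This requirement is deliberately weak, since it is the one used in the impossibility results.

**Problem 1.** Determine $\lambda^\star$. For each $\lambda\in[0,\lambda^\star)$, construct an LTI observer whose error system is exponentially stable with rate $\lambda$, is input-to-state stable, and has a finite $\mathcal L_2$ gain from $w$.

### B. Outline of the Solution

We use the observer

$$
\begin{aligned}
\dot{\hat z}&=A\hat z+L\theta, & \dot\theta&=H\theta &&(t\ne t_k),\\
\hat z(t^+)&=\hat z(t), & \theta(t^+)&=J_0\theta(t)+G_0\big(y(t)-C\hat z(t)\big) &&(t=t_k),
\end{aligned}\tag{5}
$$

and write $\varepsilon=z-\hat z$. The observer of [1] is the case $\dim\theta=p$, $J_0=0$, $G_0=I$.

To describe the obstruction, let $\mathcal K$ be the family of nonempty compact convex sets $K=-K\subset\ker C$. For a given $\lambda$, define $\Gamma:\mathcal K\to\mathcal K$ by

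$$\Gamma(K)=\ker C\ \cap\ \operatorname{Co}\bigcup_{\tau\in[T_1,T_2]}e^{A_\lambda\tau}K .$$

This map preserves inclusions, and $\Gamma(cK)=c\,\Gamma(K)$ for $c>0$.

**Definition 2.** A set $K\in\mathcal K$ is *$\lambda$-blind* if $K\neq\{0\}$ and $K\subset\Gamma(K)$.

For periodic sampling, a $0$-blind set exists exactly when $(e^{AT},C)$ fails the Hautus detectability test. With jitter, the convex hull mixes trajectories that have different sampling times. Each of them may be visible at the output while their average is not. An LTI observer gives each new measurement the same weight $G$, so it cannot correct this average.

## III. Exact Conditions and First Results

### A. Necessary and Sufficient Conditions

**Lemma 1.** There are finitely many $\tau_i\in[T_1,T_2]$ and $c_i\in\mathbb R$ with $I=\sum_ic_ie^{A\tau_i}$. For any such representation and any $K\in\mathcal K$,

$$K\subset c(\lambda)\,\Gamma(K),\qquad c(\lambda):=\sum_i|c_i|e^{-\lambda\tau_i}.$$

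*Proof.* By analyticity, a linear functional that annihilates $e^{A\tau}$ on $[T_1,T_2]$ also annihilates it at $\tau=0$. Hence $I$ lies in the span of these matrices. For $v\in K$, the vector $v/c(\lambda)\in\ker C$ is a convex combination of the vectors $\pm e^{A_\lambda\tau_i}v$. ∎

**Theorem 1.** For every $\lambda\in\mathbb R$, the following statements are equivalent.

(i) $\lambda<\lambda^\star$.

(ii) There is no $\lambda$-blind set.

(iii) There are a matrix $Q$ with $\ker Q\cap\ker C=\{0\}$, a number $\rho<1$, and matrices $M(\tau)$, $R(\tau)$ such that

$$Qe^{A_\lambda\tau}=M(\tau)Q+R(\tau)C,\qquad \|M(\tau)\|_\infty\le\rho\qquad\forall\tau\in[T_1,T_2]. \tag{6}$$

(iv) There are an observer (5), a rate $\lambda'>\lambda$ and a constant $\kappa$ such that, for all initial conditions, inputs and admissible sequences,

$$|(\varepsilon,\theta)(t)|\le\kappa\Big(e^{-\lambda't}|(\varepsilon,\theta)(0)|+\int_0^te^{-\lambda'(t-s)}|w(s)|\,ds+\sum_{t_k<t}e^{-\lambda'(t-t_k)}|\eta(t_k)|\Big). \tag{7}$$

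*Proof.* **(i) ⇒ (ii).** Let (3) have speed $\lambda'>\lambda$, and let $K\in\mathcal K$ satisfy $K\subset\Gamma(K)$. Let $\mathcal Z_k$ be the convex hull of the points $e^{\lambda t_k}(z(t_k),\xi(t_k^+))$, taken over all unperturbed solutions with $t_1=0$, $z(0)\in K$ and $\xi(0)=0$. We claim that $K\times\{0\}\subset\mathcal Z_k$ for all $k$.

For $k=1$ this holds because $CK=\{0\}$. For each $\tau\in[T_1,T_2]$, the linear map

$$\mathcal P_\tau(z,\xi)=\big(e^{A_\lambda\tau}z,\ e^{\lambda\tau}Je^{F\tau}\xi+GCe^{A_\lambda\tau}z\big)$$

sends $\mathcal Z_k$ into $\mathcal Z_{k+1}$. Any $v\in K$ is a convex combination $\sum_i\alpha_ie^{A_\lambda\tau_i}v_i$ with $v_i\in K$. Then

$$\sum_i\alpha_i\mathcal P_{\tau_i}(v_i,0)=(v,GCv)=(v,0),$$

and the claim follows by induction.

By (4) and convexity, every $(z,\xi)\in\mathcal Z_k$ satisfies

$$|z-E\xi|\le\kappa e^{-(\lambda'-\lambda)(k-1)T_1}\max_{v\in K}|v|.$$

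Applying this to $(v,0)$ and letting $k\to\infty$ gives $K=\{0\}$.

**(ii) ⇒ (iii).** Let $U$ be the closed unit ball of $\ker C$. For $s\in(0,1]$, define

$$D_0^s=U,\qquad D_{j+1}^s=U\cap s^{-1}\Gamma(D_j^s).$$

By induction, these sets decrease with $j$ and satisfy $D_j^s\subset s^{-j}D_j^1$. By Lemma 1, each is a neighborhood of $0$ in $\ker C$.

Put $D=\bigcap_jD_j^1$. Carathéodory's theorem and compactness give $\bigcap_j\Gamma(D_j^1)=\Gamma(D)$, so $D\subset\Gamma(D)$. By (ii), $D=\{0\}$. Hence $D_k^1\subset\frac12U$ for some $k\ge1$.

Choose $s<1$ with $s^k>1/2$. Then $D_k^s$ does not meet the unit sphere. The set $s^{-1}\Gamma(D_{k-1}^s)$ is convex and contains $0$, so it must lie in $U$ and equal $D_k^s$. Thus $K=D_{k-1}^s$ satisfies $\Gamma(K)\subset sK$.

Fix $\rho\in(s,1)$ and a symmetric polytope $P$ with $K\subset P\subset(\rho/s)K$. Then $\Gamma(P)\subset\rho P$. Write

$$P=\{v\in\ker C:\ |q_iv|\le1\ \ \forall i\},\qquad \widehat P=\operatorname{Co}\bigcup_\tau e^{A_\lambda\tau}P,$$

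where the $q_i$ are finitely many linear functionals on $\ker C$.

Each $|q_i|$ is at most $\rho$ on $\widehat P\cap\ker C$, and $\ker C\subset\operatorname{span}\widehat P$ by Lemma 1. The Hahn–Banach theorem therefore extends $q_i$ to a row vector with $|q_i|\le\rho$ on $\widehat P$. Let $Q$ have these rows. Since $P$ is bounded, $\ker Q\cap\ker C=\{0\}$.

For each $\tau$, the functional $q_ie^{A_\lambda\tau}$ is bounded by $\rho$ on $P$. By polarity, its restriction to $\ker C$ lies in $\rho\operatorname{Co}\{\pm q_j|_{\ker C}\}$. This gives $M(\tau)$ with $\|M(\tau)\|_\infty\le\rho$ such that $Qe^{A_\lambda\tau}-M(\tau)Q$ vanishes on $\ker C$. This difference has the form $R(\tau)C$, which proves (6).

**(iii) ⇒ (iv).** We first replace $M$ and $R$ by functions that a linear flow can generate. Choose $\Pi=[\Pi_1\ \ \Pi_2]$ with $\Pi_1Q+\Pi_2C=I$. Let $M_d$ and $R_d$ be the Bernstein polynomials of degree $d$ of $M$ and $R$ on $[T_1,T_2]$.

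By convexity, $\|M_d\|_\infty\le\rho$ on this interval. Also, $M_dQ+R_dC$ is the Bernstein polynomial of the continuous function $Qe^{A_\lambda\tau}$. Hence

$$\Delta_d(\tau)=Qe^{A_\lambda\tau}-M_d(\tau)Q-R_d(\tau)C$$

tends to zero uniformly on $[T_1,T_2]$. For large $d$, set

$$\bar M=e^{-\lambda\tau}(M_d+\Delta_d\Pi_1),\qquad \bar R=e^{-\lambda\tau}(R_d+\Delta_d\Pi_2).$$

Their entries are exponential polynomials, and for some $\lambda'>\lambda$,

$$Qe^{A\tau}=\bar M(\tau)Q+\bar R(\tau)C,\qquad\|\bar M(\tau)\|_\infty\le e^{-\lambda'\tau}\qquad\forall\tau\in[T_1,T_2]. \tag{8}$$

Fix $b>\max\{0,|A|+\lambda'\}$. Every real matrix of exponential polynomials has a finite-dimensional realization. We can therefore choose $H,L,E_0,G_1,G_0$ such that

$$
\begin{aligned}
Le^{Hs}[G_1\ \ G_0]&=b\,e^{(A-bI)s}\,\Pi,\\
E_0e^{Hs}[G_1\ \ G_0]&=[\bar M(s)\ \ \bar R(s)]-(1-e^{-bs})Qe^{As}\Pi .
\end{aligned}
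$$

Set $J_0=G_1E_0$.

Consider (5) with $w=0$ and $\eta=0$. Write

$$\varepsilon_k=\varepsilon(t_k),\qquad \chi_k=E_0\theta(t_k),\qquad e_k=Q\varepsilon_k-\chi_k,\qquad \hat\varepsilon_k=\Pi_1\chi_k+\Pi_2C\varepsilon_k .$$

Then $\hat\varepsilon_k=\varepsilon_k-\Pi_1e_k$ and $\theta(t_k^+)=G_1\chi_k+G_0C\varepsilon_k$. Integrating $\dot\theta=H\theta$ and $\dot\varepsilon=A\varepsilon-L\theta$ over $\tau=t_{k+1}-t_k$ gives

$$
\begin{aligned}
\varepsilon_{k+1}&=e^{A\tau}\varepsilon_k-(1-e^{-b\tau})e^{A\tau}\hat\varepsilon_k,\\
\chi_{k+1}&=\bar M(\tau)\chi_k+\bar R(\tau)C\varepsilon_k-(1-e^{-b\tau})Qe^{A\tau}\hat\varepsilon_k .
\end{aligned}
$$

By (8), this is the cascade

$$e_{k+1}=\bar M(\tau)e_k,\qquad \varepsilon_{k+1}=e^{(A-bI)\tau}\varepsilon_k+(1-e^{-b\tau})e^{A\tau}\Pi_1e_k .$$

The first subsystem decays at rate $\lambda'$. The unforced second subsystem decays at rate $b-|A|>\lambda'$. Hence $(\varepsilon_k,e_k)$ decays at rate $\lambda'$, uniformly over admissible sequences.

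On $(t_k,t_{k+1}]$, the state $(\varepsilon,\theta)$ is a uniformly bounded linear function of $(\varepsilon_k,e_k)$. Admissibility is preserved when the initial time is shifted. The transition matrix of $(\varepsilon,\theta)$ from $s$ to $t$ is therefore bounded by a constant times $e^{-\lambda'(t-s)}$. Variation of constants gives (7).

**(iv) ⇒ (i).** Observer (5) has the form (3) with $\xi=(\hat z,\theta)$. ∎

For $\lambda\ge0$, estimate (7) and Young's convolution inequality give all the properties required in Problem 1.

**Remark 1.** The proof of (i) ⇒ (ii) is unchanged if $Je^{F\tau}$ is replaced by an arbitrary linear map depending on $\tau$. Thus the limit also holds for intersample dynamics that depend on the time since the last measurement. The restriction comes from the constant weight $G$ given to a new measurement.

### B. Finiteness of the Limit and the Planar Case

**Corollary 1.** For every plant with $\ker C\neq\{0\}$ and all $T_1<T_2$, the limit $\lambda^\star$ is finite.

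*Proof.* For large $\lambda$, Lemma 1 holds with $c(\lambda)\le1$. The unit ball of $\ker C$ is then $\lambda$-blind. ∎

**Corollary 2.** Let $n=2$ and $p=1$, with $(A,C)$ observable. Let $A$ have eigenvalues $a,b$ with $T_2|\operatorname{Im}a|<\pi$. Put $g(t)=(e^{at}-e^{bt})/(a-b)$, or $g(t)=te^{at}$ if $a=b$. Then $\lambda^\star$ is the unique real root of

$$g(T_2)e^{-\lambda T_1}+g(T_1)e^{-\lambda T_2}=e^{(a+b)T_1}g(T_2-T_1). \tag{9}$$

*Proof.* Since $g>0$ on $(0,T_2]$, equation (9) has a unique root $\lambda_0$. Evaluating at the eigenvalues, and using continuity when $a=b$, gives

$$g(T_2)e^{AT_1}-g(T_1)e^{AT_2}=e^{(a+b)T_1}g(T_2-T_1)\,I. \tag{10}$$

Thus Lemma 1 holds with $c(\lambda_0)=1$, so $\lambda^\star\le\lambda_0$.

Let $v$ span $\ker C$. The function $Ce^{At}v$ is a nonzero multiple of $g(t)$, so $v$ and $e^{AT_1}v$ are independent. Choose a row $q$ such that $d(\tau)=qe^{A_{\lambda_0}\tau}v$ satisfies $d(0)=d(T_1)=1$. By (9) and (10), $d(T_2)=-1$.

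The frequency assumption implies that $d'$ has at most one zero in $[0,T_2]$. Rolle's theorem places this zero in $(0,T_1)$. Hence $|d|\le1$ on $[T_1,T_2]$.

Choose $L$ with $I-LC=vq$, and consider the observer $\dot{\hat z}=A\hat z$, $\hat z^+=\hat z+L(y-C\hat z)$. After each jump its error is a multiple of $v$. From one jump to the next, this error is multiplied by $e^{-\lambda_0\tau}d(\tau)$. The observer therefore has speed $\lambda_0$. ∎

### C. Nonlinear Observers and State Feedback

**Corollary 3.** Consider a plant $\dot z=f(z)$, $y=g(z)$ and an observer

$$\dot\xi=\phi_1(\xi),\qquad \xi^+=\phi_2(\xi,y),\qquad \hat z=\phi_3(\xi).$$

Suppose that all five maps are $C^1$ near the origin and vanish there. Suppose also that (4) holds for $\xi(0)=0$, all admissible sequences and all $z(0)$ near the origin. Then $\lambda$ is at most the limit $\lambda^\star$ of the pair $(Df(0),Dg(0))$.

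*Proof.* Fix a sequence and a time $t$. The map $z(0)\mapsto z(t)-\hat z(t)$ is differentiable at the origin. Its derivative is the error map of the linearized plant and observer, and by (4) it has norm at most $\kappa e^{-\lambda t}$. Thus the linearized observer has speed $\lambda$. ∎

**Remark 2.** The plants in [1] contain an additional term $B\psi(Sz)$, with $\psi$ Lipschitz. Corollary 3 applies to the observer of [1] at every equilibrium near which $\psi$ is $C^1$. Conversely, add $B\psi(S\hat z)$ to (5), and let $\ell$ be the Lipschitz constant of $\psi$. Then (7) and Gronwall's inequality give the global rate $\lambda'-\kappa\ell|B||S|$, which exceeds $\lambda$ when $\ell$ is small.

In the dual problem, the limit applies without any assumption of linearity or time invariance. Consider

$$\dot x=A_cx+B_cu,\qquad u(t)=u_k\ \text{ on }(t_k,t_{k+1}],\qquad t_1=0 .$$

A *causal feedback* selects $u_k$ as an arbitrary function of $t_1,\dots,t_k$ and $x(t_1),\dots,x(t_k)$.

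**Corollary 4.** Let $\lambda^\star$ be the limit of the pair

$$A=\begin{pmatrix}A_c&B_c\\0&0\end{pmatrix}^{\!\mathsf T},\qquad C=\begin{pmatrix}0&I\end{pmatrix}.$$

Then $\lambda<\lambda^\star$ if and only if there are a causal feedback, a constant $\kappa$ and a rate $\lambda'>\lambda$ such that $|x(t)|\le\kappa e^{-\lambda't}|x(0)|$ for all initial states and admissible sequences.

*Proof.* The row vector $X=(x^{\mathsf T}\ \ u^{\mathsf T})$ satisfies $X(t_k+\tau)=X(t_k^+)e^{A\tau}$. Selecting $u_k$ adds to $X$ an arbitrary element of the row space of $C$.

Suppose that $K$ is $\lambda$-blind. Then $V(X)=\max_{v\in K}Xv$ is a nonzero seminorm that depends only on $x$, and

$$V(X)\le\max_{\tau\in[T_1,T_2]} e^{\lambda\tau}V(Xe^{A\tau}).$$

Start from a state with $V>0$, and choose each interval to attain this maximum once $u_k$ has been selected. Along the resulting sequence, $e^{\lambda t_k}V(X(t_k))$ never decreases. No rate above $\lambda$ is possible.

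Conversely, suppose that (6) holds. Let $V(X)$ be the least $|\alpha|_1$ over all rows $\alpha$ such that $X-\alpha Q$ lies in the row space of $C$. This is a norm of $x$. Select $u_k$ so that $X(t_k^+)=\alpha Q$ for a minimizing $\alpha$. With $\tau=t_{k+1}-t_k$, condition (6) gives

$$e^{\lambda\tau}V(X(t_{k+1}))\le|\alpha M(\tau)|_1\le\rho\,V(X(t_k)).$$

Between samples, $|X|$ is bounded by a constant times $|\alpha|_1$. This gives a rate above $\lambda$. ∎

## IV. Spectral Bounds for Single-Output Plants

In this section $p=1$ and $(A,C)$ is observable. Given $\lambda$, let $\mu_1,\dots,\mu_r$ be the eigenvalues of $A_\lambda$ with nonnegative real part, ordered by decreasing real part. These are the modes that the observer must move. Let $m$ be the number of nonreal ones, and put

$$h_1=\operatorname{Re}\mu_1,\qquad h=\sum_{i\ge2}\operatorname{Re}\mu_i,\qquad \omega=\max_i|\operatorname{Im}\mu_i| .$$

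All these quantities are zero if $r=0$.

### A. Two-Sided Bounds in Terms of the Jitter

**Theorem 2.** Let $\beta\le1/3$ and $\delta\in(0,1/10]$.

(a) If $\omega T<\pi$ and $\lambda<\lambda^\star$, then

$$(1-\beta-3\delta)\,Th\le\log\frac{3}{\beta\delta^3}+3m\delta . \tag{11}$$

(b) If $\omega T\le1$ and

$$\frac{T(h+2\delta h_1)}{1-\delta}<\log\frac{\delta^4}{7\beta}-3m\delta, \tag{12}$$

then $\lambda<\lambda^\star$.

*Proof.* Let $X_+$ be the spectral subspace of $A_\lambda$ for the open right half-plane. A subscript $+$ denotes restriction to $X_+$, and $A_+$ denotes the restriction of $A_\lambda$.

**(a)** If $\dim X_+\le1$, then $h=0$ and there is nothing to prove. Otherwise take $Q,M,R$ as in (6). Since $\ker Q\cap\ker C=\{0\}$ and $p=1$, we have $Q_+\neq0$.

Take any sequence $\tau_j\in\{T_1,T,T_2\}$, with partial sums $s_j$. Iterating (6) on $X_+$ gives

$$Q_+=\sum_{j\ge1}M(\tau_1)\cdots M(\tau_{j-1})R(\tau_j)\,C_+e^{-A_+s_j}, \tag{13}$$

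since the remainder tends to zero.

Among the entries of the three columns $R(T_1)$, $R(T)$, $R(T_2)$, let $R_i(\tau^\circ)$ have the largest modulus. It is nonzero by (13). Since $\|M\|_\infty<1$, every coefficient in row $i$ of (13) has modulus at most $|R_i(\tau^\circ)|$, whatever the sequence.

Choose $\tau'\in\{T_1,T,T_2\}$ with $\tau^\circ-\tau'=\gamma T$, where $\gamma=\pm\beta$. Apply (13) to the two sequences

$$(\tau^\circ,\ T-\gamma T,\ T,\ T,\dots)\qquad\text{and}\qquad(\tau',\ T,\ T,\ T,\dots).$$

From the second term on, both have the partial sums $\tau'+T,\ \tau'+2T,\dots$. Subtract the two expressions for row $i$, divide by $R_i(\tau^\circ)$, and multiply by $e^{A_+\tau'}$. This gives

$$C_+\Psi(TA_+)=0,\qquad \Psi(s)=e^{-\gamma s}-\sum_{j\ge0}a_je^{-js},\qquad|a_j|\le2 .$$

The matrix $\Psi(TA_+)$ commutes with $A_+$, so observability implies $\Psi(TA_+)=0$. Single-output observability also makes the minimal and characteristic polynomials of $A_+$ equal. Hence $\Psi$ vanishes at the eigenvalues of $TA_+$, with their multiplicities. Lemma 2 in the Appendix gives (11).

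**(b)** By Theorem 1, it suffices to exclude a $\lambda$-blind set $K$. Such a set remains blind when $\lambda$ increases. After a small increase that preserves (12), we may assume that $A_\lambda$ has no eigenvalue on the imaginary axis.

For every $k$, iteration gives $K\subset\operatorname{Co}\bigcup_{s\ge kT_1}e^{A_\lambda s}K$. Projecting onto the stable subspace and letting $k\to\infty$ shows that $K\subset X_+$. Define

$$\Phi(\sigma)=\max_{v\in K}|Ce^{\sigma TA_\lambda}v|,\qquad \Xi=\sup_{\sigma\in[-1,\delta]\setminus\{0\}}\frac{\Phi(\sigma)}{|\sigma|}.$$

The number $\Xi$ is finite because $CK=\{0\}$, and it is positive by observability. Blindness gives

$$\Phi(\sigma)\le\max_{|s-1|\le\beta}\Phi(\sigma+s)\qquad\forall\sigma\in\mathbb R. \tag{14}$$

Note that (12) forces $\beta<\delta$. We claim that

$$\Phi(-j)\le j\beta\,\Xi/\delta\qquad(j=0,1,2,\dots). \tag{15}$$

If $j\beta\le\delta$, apply (14) $j$ times. The final argument has modulus at most $j\beta$, so $\Phi(-j)\le j\beta\Xi$.

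If $j\beta>\delta$, apply (14) until the argument lies in $[-1,\delta]$. A step of length at most $1+\beta$ cannot skip this interval. Hence $\Phi(-j)\le\Xi\le j\beta\Xi/\delta$, which proves (15).

Now apply Lemma 3 in the Appendix to the functions $\frac{\delta}{\beta\Xi}Ce^{\sigma TA_\lambda}v$, for $v\in K$. We obtain

$$\Xi\le\frac{7\beta}{\delta^4}\exp\Big(\frac{T(h+2\delta h_1)}{1-\delta}+3m\delta\Big)\,\Xi .$$

This contradicts (12). ∎

### B. Large Jitter and Sharpness

Part (b) is informative only when $\beta$ is very small. For larger jitter we use a scalar injection. The following result combines the predictor of [4] with a small-gain argument of the type used in [16].

**Proposition 1.** If $T_2\big(2(h+h_1)+\omega\big)<\pi/4$, then for every $T_1$ some observer (5) with scalar $\theta$, $J_0=0$ and $G_0=1$ has a speed greater than $\lambda$.

*Proof.* Increase $\lambda$ slightly, preserving the hypothesis, so that $A_\lambda$ has no eigenvalue on the imaginary axis. It suffices to achieve this new speed. Put $\bar h=h+h_1$.

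Choose $L$ so that $A_\lambda-LC$ retains the stable eigenvalues of $A_\lambda$ and has $-\bar\mu_i$ in place of each $\mu_i$. Taking traces gives $CL=2\bar h$. Moreover,

$$\mathcal S(s):=1-C(sI-A_\lambda+LC)^{-1}L=\prod_i\frac{s-\mu_i}{s+\bar\mu_i}.$$

Set $H=-CL-\lambda$, $x=e^{\lambda t}\varepsilon$ and $\tilde\theta=e^{\lambda t}(C\varepsilon-\theta)$. Without inputs,

$$\dot x=(A_\lambda-LC)x+L\tilde\theta,\qquad \dot{\tilde\theta}=CA_\lambda x,\qquad\tilde\theta(t_k^+)=0 .$$

The transfer function from $\tilde\theta$ to $CA_\lambda x$ is $s(1-\mathcal S)-2\bar h\mathcal S$. On the imaginary axis $|\mathcal S|=1$, so $|1-\mathcal S|\le2$. Telescoping the product also gives $|1-\mathcal S|\le2\bar h/(|s|-\omega)$ there when $|s|>\omega$. Thus $|s(1-\mathcal S)|\le2\bar h+2\omega$, and the transfer function has gain at most $4\bar h+2\omega$.

Wirtinger's inequality, applied on each sampling interval, gives

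$$\|\tilde\theta\|_{\mathcal L_2[t_1,t]}\le\frac{2T_2}{\pi}\,\|CA_\lambda x\|_{\mathcal L_2[t_1,t]} .$$

The product of the two gains is less than one. Therefore $\|\tilde\theta\|_{\mathcal L_2[t_1,\infty)}$, and hence $\sup_{t\ge t_1}|x(t)|$, is at most a constant times $|x(t_1)|$. The constant does not depend on the sequence, so (4) holds. ∎

**Corollary 5.** There are universal constants $c_1,c_2,c_3>0$ for which the following hold whenever all the $\mu_i$ are real and $h_1\le h$.

(i) Let $T_1\le T_2/2$. If $T_2h<\pi/16$, an observer of the form used in [1] has a speed greater than $\lambda$. If $T_2h\ge29$, no LTI observer of any order does.

(ii) For every $\beta\in(0,1)$,

$$Th<c_1\log\tfrac2\beta\ \Longrightarrow\ \lambda<\lambda^\star\ \Longrightarrow\ Th\le c_2\log\tfrac2\beta .$$

(iii) If $\Lambda:=\log(1/\beta)\ge10$, then

$$Th<\Lambda-c_3\log\Lambda\ \Longrightarrow\ \lambda<\lambda^\star\ \Longrightarrow\ Th\le\Lambda+c_3\log\Lambda .$$

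*Proof.* (i) The first assertion follows from Proposition 1. For the second, raising $T_1$ to $T_2/2$ cannot decrease $\lambda^\star$. Then $\beta=1/3$ and $T=3T_2/4$. If $\lambda<\lambda^\star$, inequality (11) with $\delta=1/20$ gives $T_2h<29$.

(ii) For the right implication, use (i) when $\beta>1/3$, and (11) with $\delta=1/10$ otherwise. For the left one, Proposition 1 shows that $Th<\pi/32$ always suffices. When $\beta\le e^{-24}$, condition (12) with $\delta=1/10$ shows that $Th<\frac38\log(2/\beta)$ suffices. Together these give $c_1$.

(iii) Take $\delta=1/\Lambda$ in (11) and (12), and use $h_1\le h$. ∎

**Remark 3.** If $(A_c,B_c)$ is controllable and has one input, the pair in Corollary 4 is observable. Its spectrum is that of $A_c$ together with $0$. The bounds on $\lambda^\star$ in this section therefore apply to state feedback. At $\lambda=0$, the number $h$ is the sum of the real parts of the unstable poles, the largest excluded. Under the assumptions of Corollary 5, exponential stabilizability by any causal feedback thus has the threshold $Th\sim\log(1/\beta)$ as $\beta\to0$.

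## V. Numerical Examples

The planar values below come from (9). When $T_1=T_2/2$, that equation reduces to

$$\big(e^{(a+\lambda)T_1}-1\big)\big(e^{(b+\lambda)T_1}-1\big)=2. \tag{16}$$

**Example 1.** Consider the oscillator of [1, Example 1], with

$$A=\begin{pmatrix}0&1\\-4&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},$$

and take $T_1=T_2/2$, as in the simulations there. For $T_2<\pi/2$, equation (16) gives

$$\lambda^\star=\frac{2}{T_2}\operatorname{arsinh}(\cos T_2).$$

The design in [1], which also addresses an $\mathcal L_2$ gain and does not depend on $T_1$, certifies the rate $0.05$ at $T_2=0.41$. That rate is achievable up to $T_2\approx1.53$. At $T_2=0.41$, the best rate of any LTI observer is about $4.01$.

**Example 2.** Let $A=\operatorname{diag}(2,1)$, $C=(1\ \ 1)$ and $T_1=T_2/2$. Any two samples determine the state, for every $T_2$. At $\lambda=0$, equation (16) becomes $x^3-x^2-x-1=0$ with $x=e^{T_1}$. Its real root is $x_0\approx1.8393$. An exponentially convergent LTI observer exists if and only if $T_2<2\log x_0\approx1.219$.

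**Example 3.** Consider a chain of $n\ge2$ integrators with its first state measured. For $\lambda\ge0$ we have $h=(n-1)\lambda$ and $h_1=\lambda$. Corollary 5 gives

$$c_1\frac{\log(2/\beta)}{(n-1)T}\le\lambda^\star\le c_2\frac{\log(2/\beta)}{(n-1)T}$$

for every $n$ and $\beta$. It also gives $(n-1)T\lambda^\star\sim\log(1/\beta)$ as $\beta\to0$, uniformly in $n$. For a fixed network, the best time-invariant speed thus decreases like $1/n$, although polynomial interpolation recovers the state exactly from $n$ samples.

## VI. Conclusion

The decay rates achievable by linear time-invariant observers under sporadic sampling are characterized by the absence of blind sets. Intersample injection with higher order and memory achieves every rate below the limit, which is finite whenever part of the state is unmeasured. For observable single-output plants whose relevant modes are real, with none outweighing the others combined, the limit is set by the balance between $Th$ and the logarithm of the inverse jitter, independently of the dimension.

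The least order needed for a given rate, the optimal $\mathcal L_2$ gain within this class, and spectral bounds for several outputs are not determined here.

## Appendix

Let $\nu_1,\dots,\nu_r$ be a list closed under conjugation, with $\operatorname{Re}\nu_1\ge\dots\ge\operatorname{Re}\nu_r>0$ and at most $m$ nonreal members. Put $\Sigma=\sum_{i\ge2}\operatorname{Re}\nu_i$, and let $\delta\in(0,1/10]$.

Both proofs work in a disk internally tangent to the unit circle. This device comes from the study of zeros of power series with bounded coefficients [17].

**Lemma 2.** Let $|\operatorname{Im}\nu_i|<\pi$, $0<\beta\le1/3$, $\gamma=\pm\beta$ and $|a_j|\le2$. If $e^{-\gamma s}-\sum_{j\ge0}a_je^{-js}$ vanishes on the list, with multiplicities, then

$$(1-\beta-3\delta)\,\Sigma\le\log\frac3{\beta\delta^3}+3m\delta .$$

*Proof.* Put $a(u)=\sum_ja_ju^j$. The function $u^\gamma-a(u)$, with the principal branch, is holomorphic in the unit disk slit along $(-1,0]$. It vanishes at the points $e^{-\nu_i}$.

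The map $\varphi(\zeta)=(1-\delta)\zeta/(1-\delta\zeta)$ sends the slit disk into itself, and

$$1-|\varphi(\zeta)|^2=\frac{\delta|1-\zeta|^2+(1-\delta)(1-|\zeta|^2)}{|1-\delta\zeta|^2}.$$

Since $|a(u)|\le4/(1-|u|^2)$, it follows that

$$|(1-\zeta)^2a(\varphi(\zeta))|\le4(1+\delta)^2/\delta\qquad(|\zeta|<1). \tag{17}$$

Let $\zeta_i=\varphi^{-1}(e^{-\nu_i})$, so that $1/\zeta_i=\delta+(1-\delta)e^{\nu_i}$. Define

$$\Theta(\zeta)=\prod_{|\zeta_i|<1}\frac{\zeta_i-\zeta}{1-\bar\zeta_i\zeta},\qquad \mathcal G(\zeta)=(1-\zeta)^2\,\frac{\varphi(\zeta)^\gamma-a(\varphi(\zeta))}{\Theta(\zeta)} .$$

The zeros of $\Theta$ are positive or occur in nonreal conjugate pairs, so $\Theta>0$ on $[-1,0]$. The function $\mathcal G$ is holomorphic in the slit disk and is $O(|\zeta|^{-\beta})$ at the origin. By (17),

$$\limsup_{|\zeta|\to1}|\mathcal G(\zeta)|\le\frac{4(1+\delta)^2}{\delta}+4\Big(\frac{11}{9}\Big)^{1/3}\le\frac{5.3}{\delta}.$$

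Apply Cauchy's theorem on a keyhole contour whose outer radius tends to one. Only $\varphi^\gamma$ jumps across the slit, so

$$2\sin(\pi\beta)\int_0^1\frac{(1+x)^2|\varphi(-x)|^\gamma}{\Theta(-x)}\,dx\le2\pi\,\frac{5.3}{\delta}.$$

We have $\sin\pi\beta\ge2.59\beta$ and $|\varphi(-x)|^\gamma\ge(9x/11)^\beta\ge0.93x^\beta$. Hence

$$\int_0^1\frac{x^\beta}{\Theta(-x)}\,dx\le\frac7{\beta\delta}. \tag{18}$$

We next bound this integral from below. Let $r_1\le r_2\le\cdots$ be the moduli of the zeros of $\Theta$, and put $\Sigma'=\sum_{i\ge2}\log(1/r_i)$. Suppose first that there are at least two zeros.

At $-x$, the factor of $\Theta$ whose zero has modulus $r_i$ is bounded by $(r_i+x)/(1+r_ix)$, which increases with $x$. Let $0\le x\le\delta r_2$. For $i=1$ this bound is at most $(1+\delta)r_2$. For $i\ge2$, the weighted arithmetic–geometric mean inequality shows that it is at most

$$\frac{(1+\delta)r_i}{1+\delta r_i^2}\le r_i^{1-2\delta}.$$

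Since $r_2\ge e^{-\Sigma'}$, the integral in (18) is at least

$$\frac{(\delta r_2)^{1+\beta}}{(1+\beta)(1+\delta)r_2}\,e^{(1-2\delta)\Sigma'}\ge\frac{\delta^{4/3}}{1.47}\,e^{(1-\beta-2\delta)\Sigma'} .$$

Using $\delta\le1/10$, we obtain

$$(1-\beta-2\delta)\,\Sigma'\le\log\frac3{\beta\delta^3}. \tag{19}$$

This also holds when there are fewer than two zeros, since then $\Sigma'=0$.

It remains to compare $\Sigma'$ with $\Sigma$. For real $\nu_i$, the same mean inequality gives $\log(1/\zeta_i)\ge(1-\delta)\nu_i$. For nonreal $\nu_i$, we have $|1/\zeta_i|\ge(1-2\delta)e^{\operatorname{Re}\nu_i}$, so $\log|1/\zeta_i|\ge\operatorname{Re}\nu_i-3\delta$.

The number $\Sigma'$ is the sum of the positive parts of these logarithms, with the largest omitted. Therefore $\Sigma'\ge(1-\delta)\Sigma-3m\delta$. Substituting in (19) proves the lemma. ∎

**Lemma 3.** Let $Z$ be a matrix with eigenvalues $\nu_1,\dots,\nu_r$, where $|\operatorname{Im}\nu_i|\le1$. Let $f(\sigma)=ce^{\sigma Z}v$ for a row $c$ and a column $v$, and suppose that $|f(-j)|\le j$ for $j=0,1,2,\dots$. Then

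$$|f(\sigma)|\le\frac{7|\sigma|}{\delta^3}\exp\Big(\frac{\Sigma+2\delta\operatorname{Re}\nu_1}{1-\delta}+3m\delta\Big)\qquad\forall\sigma\in[-1,\delta].$$

*Proof.* The rational function $Y(u)=c(I-ue^{-Z})^{-1}v$ vanishes at infinity, and its poles are among the $e^{\nu_i}$, with multiplicity. For $|u|<1$,

$$Y(u)=\sum_{j\ge1}f(-j)u^j,\qquad |Y(u)|\le\frac{|u|}{(1-|u|)^2}. \tag{20}$$

Put $u=\delta+(1-\delta)\zeta$ and $p_i=(e^{\nu_i}-\delta)/(1-\delta)$. Then $|p_i|>1$, and $\operatorname{Re}p_i>0$ because $\cos1>\delta$.

On $|\zeta|=1$ we have $1-|u|^2=\delta(1-\delta)|1-\zeta|^2$. Hence (20) gives $|Y(u)|\,|1-\zeta|^4\le5/\delta^2$ on that circle. The function

$$\zeta\,Y(u)\,(1-1/\zeta)^4\prod_i\frac{\zeta-p_i}{\bar p_i\zeta-1}$$

is holomorphic for $|\zeta|\ge1$, including infinity. By the maximum principle, its modulus is at most $5/\delta^2$ there.

Let $u=-x$ with $x\ge1-2\delta$. Then $\zeta=-x'$, where $x'=(x+\delta)/(1-\delta)\ge\max\{1,x\}$. Since $\operatorname{Re}p_i>0$, expanding the squared moduli shows that

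$$\frac{|\bar p_ix'+1|}{|x'+p_i|}\le\min\{|p_i|,x'\}.$$

Write $\Omega=|p_1|$ and $N=\prod_{i\ge2}|p_i|$. We obtain

$$|Y(-x)|\le5\delta^{-2}N\min\{1,\Omega/x\}\qquad(x\ge1-2\delta).$$

For $0<x\le1-2\delta$, (20) gives $|Y(-x)|\le x/(4\delta^2)$. Together these estimates yield

$$|Y(-x)|\le7\delta^{-2}N\min\{x,1,\Omega/x\}\qquad(x>0). \tag{21}$$

Euler's integral states that

$$\int_0^\infty \frac{x^{\sigma-1}}{1+xe^{-\nu}}\,dx=\frac{\pi e^{\sigma\nu}}{\sin\pi\sigma}\qquad(0<\sigma<1,\ |\operatorname{Im}\nu|<\pi).$$

By the holomorphic functional calculus,

$$f(\sigma)=\frac{\sin\pi\sigma}{\pi}\int_0^\infty Y(-x)\,x^{\sigma-1}\,dx .$$

By (21), both sides are holomorphic for $|\operatorname{Re}\sigma|<1$, so the identity holds throughout that strip.

Let $-1<\sigma\le\delta$. The sine product formula gives $|\sin\pi\sigma|\le\pi|\sigma|(1-\sigma^2)$. Splitting the integral at $1$ and $\Omega$, we get

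$$
\begin{aligned}
|f(\sigma)|&\le\frac{7N}{\delta^2}\,|\sigma|(1-\sigma^2)\Big(\frac1{1+\sigma}+\Omega^\delta\log\Omega+\frac{\Omega^\delta}{1-\sigma}\Big)\\
&\le\frac{7N}{\delta^2}\,|\sigma|\,\Omega^\delta(2+\log\Omega)\ \le\ \frac{7|\sigma|}{\delta^3}\,N\,\Omega^{2\delta}.
\end{aligned}
$$

The case $\sigma=-1$ follows by continuity.

Finally, Bernoulli's inequality gives $\log p_i\le\nu_i/(1-\delta)$ for real $\nu_i$. For nonreal $\nu_i$,

$$\log|p_i|\le\operatorname{Re}\nu_i+\log\frac{1+\delta}{1-\delta}\le\operatorname{Re}\nu_i+3\delta .$$

Inserting these bounds in $N\Omega^{2\delta}$ proves the lemma. ∎
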